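# Generalized Vertex Cover with Arbitrary Cost Tables: A Dichotomy at Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a hypergraph is to be given one of $q$ upgrade levels. A vertex pays a price that depends on its level, and an edge pays a cost that depends on the levels of its vertices. We study the complexity of minimizing the total as a function of the cost parameters. These are a finite set of edge cost tables and an open set, however small, of price vectors bounded away from zero. For every such choice, and every class of inputs closed under lifts, we prove that one of two alternatives holds. Either the linear programming relaxation can be rounded within a factor $1+O(1/g)$ on instances of girth $g$, or there is an $\epsilon>0$ such that a $(1+\epsilon)$-approximation is NP-hard at every girth. For graphs whose tables are submodular or supermodular, and for two levels with a single symmetric table of diminishing returns, the first alternative improves to an exact algorithm with no assumption on the girth.

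Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Vertex cover, valued constraint satisfaction, graph lifts, complexity classification

## 1. *Introduction*

Let $D=\{0,1,\dots,q-1\}$ be a set of *levels*. A *table* is a function $f:D^r\to\mathbb{Q}_{\ge0}$ for some $r\geq 1$. Let $\Gamma$ be a finite set of tables. A *network* is a hypergraph in which every edge $e$ is a sequence of distinct vertices and carries a table $f_e\in\Gamma$ of matching arity. A *price vector* $c$ gives a price $c(a)$ to every level $a\ge1$, and $c(0)=0$.

Given a network and a rational price vector $c_v$ for each vertex, the MULTILEVEL GENERALIZED VERTEX COVER PROBLEM is to find levels $x_v\in D$ that minimize
$$\sum_v c_v(x_v)+\sum_{e=(v_1,\dots,v_r)}f_e(x_{v_1},\dots,x_{v_r}).$$

The vertices and edges are the *nodes* of the bipartite *incidence graph*, and the incidences are its *links*. By *girth* we mean the girth of this graph. A *lift* of a network is a network that maps to it so that the links at each node go bijectively to the links at its image, preserving node kinds, tables and positions within edges.

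Let $\mathcal G$ be a class of networks over $\Gamma$ that is closed under finite lifts. Examples are all networks, those of maximum degree $d$, and the $d$-regular ones. Let $\Omega\subseteq(\beta_0,\infty)^{q-1}$ be an open set, where $\beta_0>0$. We denote by GVC$(\mathcal G,\Omega)$ the problem restricted to networks in $\mathcal G$ and price vectors in $\Omega$.

Hassin and Levin [2006] considered graphs with two levels, a common price $\beta$, and edge costs $1,\alpha,0$ for zero, one and two upgraded ends. They found that for $\alpha<\frac12$ the problem can pass many times between polynomial and NP-hard as $\beta$ grows. They proposed the dependence of complexity on cost parameters as a subject for further study.

The closest general result is due to Thapper and Živný [2016], following Kolmogorov and Živný [2013] and others. For every set of finite-valued cost functions, either the basic linear program solves all instances exactly or the problem is NP-hard. In that theorem a function may have any weight and a variable may occur any number of times. It therefore does not see the size of a price or a bound on the degrees. For example, it treats all $\beta>0$ alike and declares every $\alpha<\frac12$ hard. With bounded degrees its conclusion fails, since matching is polynomial although its relaxation is not exact.

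Small degree bounds have been studied mainly for Boolean decision problems [Feder 2001; Dalmau and Ford 2003; Kazda et al. 2019]. The general reduction of constraint problems to large girth [Kun 2013] does not preserve degrees. Klavík et al. [2026] classify a different problem on lifts, that of recognizing the lifts of a fixed graph. We know of no earlier classification that covers arbitrary tables under prescribed degrees or prices.

1.1. OUR RESULTS. We prove a dichotomy for GVC$(\mathcal G,\Omega)$ at large girth, for all $\mathcal G$ and $\Omega$ as above (Theorem 11). Either linear programming gives a $(1+O(1/g))$-approximation at girth $g$, or the problem is APX-hard with a gap that does not shrink as the girth grows.

The criterion is structural. Vertices of the relaxation can in general be as complicated as those of any polytope [Průša and Werner 2015]. In the matching relaxation, by contrast, the fractional part of a vertex consists of disjoint cycles [Balinski 1965]. We show that this is essentially the only tractable behavior. If a single instance has a unique fractional optimum with two cycles in one component of its support, then the problem is hard.

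In two cases we remove the girth from the algorithmic side and obtain exact algorithms. Theorem 12 treats graphs with submodular or supermodular tables and any number of levels. Theorem 13 gives an explicit classification for two levels on hypergraphs with diminishing returns.

The correspondence between fractional solutions and solutions of lifts is known [Koetter and Vontobel 2003; Ruozzi and Tatikonda 2013]. Lemma 3 is a counting argument in the style of Leighton [1982]. Our forks play the role of fanout in Feder [2001], and replacing a variable by an expander goes back to Papadimitriou and Yannakakis [1991].

## 2. *Rounding the Linear Programming Relaxation*

We assume that there are no isolated vertices. A *tuple* $s$ of a node gives a level $s_i$ to each link $i$ at that node. The tuples of a vertex are required to be constant, and we identify them with levels. The relaxation has a probability distribution $\mu_u$ on the tuples of each node $u$:
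$$\min\ \sum_v\sum_a c_v(a)\mu_v(a)+\sum_e\sum_s f_e(s)\mu_e(s)$$
subject to
$$\sum_{s:\,s_i=a}\mu_e(s)=\mu_v(a)\qquad\text{for every link } i=(v,e)\text{ and every }a\in D.$$
We write $\mu_i=\mu_v$ for such a link, and $LP$ for the optimal value.

An instance is *generic* if all optimal solutions of the relaxation have the same vertex distributions. For a generic instance, let $R_u$ be the set of tuples of $u$ that have positive probability in some optimal solution, and let $D_i$ be the support of $\mu_i$. We fix a rational optimal $\mu$ in which every $\mu_u$ has support $R_u$. The projection of $R_u$ to a link $i$ is $D_i$.

By strict complementary slackness [Schrijver 1986, Section 7.9], there are rational numbers $\lambda_i(a)$ and $\lambda_u$ such that the *reduced costs*
$$\psi_v(a)=c_v(a)+\sum_{i\ni v}\lambda_i(a)-\lambda_v,\qquad \psi_e(s)=f_e(s)-\sum_{i\ni e}\lambda_i(s_i)-\lambda_e$$
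are nonnegative and vanish exactly on the sets $R_u$. Thus every feasible solution of the relaxation supported on these sets is optimal. On any finite lift, the cost of a solution is its total reduced cost plus a constant.

The *support graph* is obtained from the incidence graph in two steps. First delete the links with $|D_i|=1$. Then, at each node $u$, take the finest partition of the remaining links for which $R_u$ is the product of its projections, and split $u$ into one node for each part. The finest partition exists because the common refinement of two such partitions is another. Vertices are never split.

A generic instance is *thin* if every component of its support graph has at most one cycle. Otherwise it is *thick*. Let $\Delta$ be the largest entry of a table in $\Gamma$.

LEMMA 1. *If GVC$(\mathcal G,\Omega)$ has no thick instance, then for every instance of girth $g$ one can find in polynomial time a solution of cost at most $\bigl(1+\frac{2q\Delta}{\beta_0 g}\bigr)LP$.*

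PROOF. Among the optimal solutions of the relaxation, keep those that lexicographically minimize the numbers $\mu_v(a)$, $a\ge1$. They are exactly the optimal solutions after the prices are increased by $\eta,\eta^2,\dots$, for a small rational $\eta>0$. The perturbed instance is generic, and its prices lie in the open set $\Omega$, so it is thin. Its sets $R_u$, a solution $\mu$ and its support graph can be computed by linear programming without knowing $\eta$.

Cut one link on each cycle of the support graph into two loose ends. The result is a forest.

We first bound the number of cycles. Consider a component with a cut link $i$. Each $a\in D_i$, placed at one loose end, extends through the tree using only projections of the sets $R_u$. Fix such an extension, and let $\phi(a)$ be its level at the other loose end. The map $\phi$ has a periodic orbit, of length $k\le q$.

Average the $k$ corresponding extensions on this component, keep $\mu$ on the other components, and take products at the split nodes. This gives an optimal solution for the perturbed instance. By genericity, the numbers $\mu_v(a)$ in this component are multiples of $1/k$. Every vertex of the cycle therefore contributes at least $\beta_0/q$ to $LP$. The cycles have disjoint sets of at least $g/2$ vertices each, so there are at most $2q\,LP/(\beta_0 g)$ cycles.

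Now choose tuples $s_u\in R_u$ that agree on all uncut links. Let $\lambda$ be an optimal dual solution for the original instance. Its reduced costs vanish on the sets $R_u$. Hence the costs of the chosen tuples add up to
$$LP+\sum_{\text{cut } i=(v,e)}\bigl(\lambda_i((s_e)_i)-\lambda_i(s_v)\bigr).$$
If the tuples are sampled along the forest according to $\mu$, the last sum has mean zero. Dynamic programming on the forest therefore finds a choice for which it is nonpositive. Output the levels $s_v$. Only an edge at a cut link can receive a tuple other than $s_e$, and this adds at most $\Delta$ per cycle. □

## 3. *The Structure of Fractional Optima*

In this section and the next we fix a generic instance with a connected incidence graph $N$. Let $T$ be the universal covering tree of $N$. A *ground state* of a lift, finite or infinite, is a solution whose tuple at every copy of $u$ belongs to $R_u$. Every such tuple at a node of $T$ extends to a ground state of $T$.

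Let $\mathbf 1_a$ be the unit vector of level $a$, and represent a tuple by $[s]=(\mathbf 1_{s_i})_i$. An ordered pair $(s,s')$ of tuples in $R_u$ is a *tie* if $[s]$ and $[s']$ are adjacent vertices of the polytope $\operatorname{conv}\{[t]:t\in R_u\}$. Its *vector* is $[s']-[s]$. A pair of tuples in $R_u$ is *admissible* if it is a tie or its members are equal.

A *move* is a pair of ground states of $T$ that is admissible at every node, and whose differing links form a nonempty connected subgraph.

LEMMA 2. (a) *Let $s,t\in R_u$. Then $[t]-[s]$ is a nonnegative rational combination of vectors of ties $(s,s')$ with $s'_j\in\{s_j,t_j\}$ for all $j$. In particular, if $s_i\ne t_i$, then one of these ties has $s'_i=t_i$.*

(b) *Let $x,z$ be ground states of $T$ with $x_i\neq z_i$. There is a move $(x,y)$ with $y_i=z_i$ and $y_j\in\{x_j,z_j\}$ for all $j$.*

PROOF. The tuples $s'$ with $s'_j\in\{s_j,t_j\}$ for all $j$ span a face of the polytope. The edges of this face at $[s]$ generate a cone that contains $[t]-[s]$. This proves (a).

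For (b), change link $i$ to $z_i$ and proceed outward. At a node reached through a changed link, use a tie given by (a). Beyond an unchanged link, keep $x$. □

A *pattern* is a finite tree of copies of nodes of $N$, each carrying an admissible pair $(s,s')$. A copy has one *port* for every link $i$ of its original, and this port carries $(s_i,s'_i)$. Each link of the tree joins two ports that lie over opposite ends of a link of $N$ and carry the same pair. A port is used at most once, and unused ports are *free*.

LEMMA 3. *Every pattern extends to a finite lift of $N$ with two ground states that form an admissible pair at every node.*

PROOF. For each $u$ and each $s,t\in R_u$, take a combination from Lemma 2(a), using the trivial one when $(s,t)$ is a tie. Multiply it by $\mu_u(s)\mu_u(t)$, and add over all $s,t$. Every tie receives a rational weight $w(s,s')>0$. For $a\ne b$ and either end $u$ of a link $i$,
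$$\sum_{\text{ties at }u:\ (s_i,s'_i)=(a,b)}w(s,s')=\mu_i(a)\mu_i(b).\tag{1}$$

Take $n_1w(s,s')$ copies of $u$ carrying each tie $(s,s')$. Add copies carrying $(s,s)$ until $n_2\mu_u(s)$ copies have first tuple $s$. Choose $n_1$, and then $n_2$, so that all these numbers are integers and there are enough copies to build the pattern.

Over either end of $i$ there are $n_1\mu_i(a)\mu_i(b)$ ports carrying $(a,b)$, for $a\neq b$. There are $n_2\mu_i(a)$ ports with first level $a$, so the numbers carrying $(a,a)$ also agree. The links of the pattern can therefore be extended to a perfect matching of the ports that respects their pairs. □

We next partition each $D_i$ into *classes*. Start with singletons. As long as some tie has exactly one link on which its two levels are in different classes, merge those two classes. Let $\tau_1,\tau_2,\dots$ be the ties used, in order.

A link or port is *essential* for a pair if its two levels are in different final classes. No tie has exactly one essential link. By Lemma 2(a),
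$$\text{no two tuples of }R_u\text{ have exactly one essential link.}\tag{2}$$

Let $W_i$ be the space of vectors in $\mathbb R^{D_i}$ with sum zero. Let $V_u\subseteq\bigoplus_{i\ni u}W_i$ be the span of the vectors of the ties at $u$. Define $\partial:\bigoplus_uV_u\to\bigoplus_iW_i$ by taking, on each link, the component at its vertex minus the component at its edge. Summing coordinates over each final class gives spaces $\bar W_i,\bar V_u$ and an induced map $\bar\partial$. Let $A_j\subseteq\bigoplus_i W_i$ consist of the vectors that sum to zero on every class present after $j$ merges. We identify a tie with its vector.

LEMMA 4. *If $\partial\nu\in A_j$, then $\nu$ is a linear combination of $\tau_1,\dots,\tau_j$. The map $\bar\partial$ is injective.*

PROOF. Suppose that $\partial\nu=0$. Write $\nu_u=\sum_{s\in R_u}h_u(s)[s]$ with $\sum_sh_u(s)=0$. For small $\eta$, the distributions $\mu_u+\eta h_u$ are feasible, and hence optimal. Genericity gives $\nu=0$. Thus $\partial$ is injective.

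Since $\partial\tau_j\in A_j\setminus A_{j-1}$ and $\dim A_j=j$, the vectors $\partial\tau_1,\dots,\partial\tau_j$ span $A_j$. This proves the first statement. If $\bar\partial\bar\nu=0$, then $\nu$ is a combination of the $\tau_j$. None of them has an essential link, so $\bar\nu=0$. □

A *fork* is a pattern in which every link of the tree carries two different levels and at least three free ports are essential. A single tie with three essential links is a fork.

LEMMA 5. *Suppose that there is no fork. Then at each node $u$ the links having at least two classes can be matched in pairs $\{i,j\}$, so that two tuples of $R_u$ have the same class on $i$ if and only if they have the same class on $j$.*

PROOF. Every tie has zero or two essential links. Choose a basis of $\bar V_u$ consisting of images of ties. Each basis vector has two nonzero components. Since $\bar V_u$ projects onto every $\bar W_i$ at $u$, these components span $\bigoplus_{i\ni u}\bar W_i$. Therefore
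$$2\dim\bar V_u\ge\sum_{i\ni u}\dim\bar W_i.$$
Summing over $u$ gives $\sum_u\dim\bar V_u\ge\sum_i\dim\bar W_i$. As $\bar\partial$ is injective, equality holds at every node. The components of the basis vectors are thus linearly independent.

Fix $u$ and a link $i$ at $u$. We obtain $\bar W_i=\bigoplus_j\bar W_{ij}$, where $\bar W_{ij}$ is spanned by the $i$-components of the basis vectors with essential links $\{i,j\}$. By independence, the image of any tie with essential links $\{i,j\}$ is a combination of those basis vectors alone.

For distinct classes $C,C'$ of $i$, the vector $\mathbf 1_{C'}-\mathbf 1_C$ is the $i$-component of the image of a tie, by Lemma 2(a). It therefore lies in a single summand. The three differences around any triangle of classes add up to zero, so they lie in the same summand. Hence, if $i$ has at least two classes, exactly one $\bar W_{ij}$ is nonzero. Match $i$ with this $j$.

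The relation is symmetric. By independence, a vector of $\bar V_u$ vanishes on $i$ if and only if it vanishes on $j$. Apply this to the difference of two tuples. □

LEMMA 6. *If there is no fork, then the instance is thin.*

PROOF. The matchings of Lemma 5 arrange the links of $T$ that have at least two classes into two-way infinite paths, which we call *strands*. In a ground state, the class on one link of a strand determines the classes on all its links. We call this information the *state* of the strand.

*Every move changes the state of exactly one strand.* Suppose that a move changes none. Let $j\ge1$ be the least index such that, after $j$ merges, its two levels are in the same class on every link. On some link they are in different classes after $j-1$ merges, and this link lies over the link merged by $\tau_j$.

Let $\tau$ be the tie of the move at the end of this link that does not lie over the node of $\tau_j$. Then $\partial\tau\in A_j$. By Lemma 4, $\tau$ is a combination of those of $\tau_1,\dots,\tau_j$ that belong to its own node. These exclude $\tau_j$, so $\partial\tau\in A_{j-1}$, a contradiction.

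Suppose instead that a move changes two strands. Take a finite subtree of differing links that contains a link of each. Each strand leaves this subtree through two essential free ports, so it is a fork, again a contradiction.

Together with Lemma 2(b), this has two consequences.

(i) Ground states with the same state on every strand are equal.

(ii) For ground states $x,z$ and a strand $\ell$, there is a ground state $x[\ell\leftarrow z]$ that has the state of $z$ on $\ell$ and the state of $x$ on every other strand. Its level on each link is that of $x$ or that of $z$.

Let $i$ be a link of $T$ with $|D_i|\ge2$. Take a move $(x,x')$ that changes $i$, and let $\ell$ be its strand. We claim that the level of $i$ in a ground state depends only on the state of $\ell$.

Suppose that $y,y'$ have the same states off $\ell$, that $y_i\ne y'_i$, and that $z$ has the state of $y$ on $\ell$. Then $y=y'[\ell\leftarrow z]$ by (i), and so $y_i=z_i$ by (ii). For an arbitrary $z$, apply this to $y=x[\ell\leftarrow z]$, taking for $y'$ one of $x,x'$ that differs from $y$ on $i$. Since $y$ depends on $z$ only through its state on $\ell$, the claim follows.

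Every move that changes $i$ therefore changes $\ell$, so $\ell$ is determined by $i$. We call it the *owner* of $i$. By (ii), the levels on links with different owners can be chosen independently. At each node of $T$, the set $R_u$ is thus a product over the owners.

Delete and split in $T$ as in the definition of the support graph. All links in a component $T'$ of the resulting forest have the same owner $\ell$. The tree $T'$ is the universal cover of a component of the support graph. The fundamental group of that component is the stabilizer of $T'$ in the group of covering transformations of $T\to N$. This stabilizer is torsion-free and acts freely on the path $\ell$, so it is trivial or infinite cyclic. The component has at most one cycle. □

## 4. *The Complexity of GVC$(\mathcal G,\Omega)$*

Assume now that the instance is thick, and let $F$ be a fork. We build a finite lift that will represent a Boolean variable, and a way of joining two such lifts that favors opposite values.

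A *dart* $(i,a,b,u)$ consists of a link $i$ of $N$, an ordered pair of levels of $D_i$ in different classes, and an end $u$ of $i$ toward which the dart points. Draw an arc from $(i,a,b,u)$ to $(j,a',b',u')$ if $j\ne i$ joins $u$ to $u'$ and some tie at $u$ carries $(a,b)$ on $i$ and $(a',b')$ on $j$.

Every arc lies on a directed cycle. To see this, place its tie in a finite lift by Lemma 3. By (2), the essential links of the lift form a graph with no node of degree one. The nonbacktracking random walk on the directed links of this graph is doubly stochastic, so each of its transitions is recurrent. It follows that every weak component of the digraph of darts is strongly connected.

By (2), $F$ has a path of essential links between two essential free ports. Orient this path, and let $\mathcal D$ be the component containing its darts. Call $(a,b)$ *forward* on $i$ if $(i,a,b,u)\in\mathcal D$ for some end $u$. If one essential link of a tie carries a forward pair, then all its essential links do. We then call the tie forward.

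LEMMA 7. *If $(a,b)$ is forward on $i$, then $(b,b')$ is forward on $i$ for some $b'$.*

PROOF. Let $\nu$ be the sum of the vectors of all forward ties, with the weights $w$. By (1), the component of $\bar\nu$ at either end of a link $i$ is
$$\sum_{(a,b)\text{ forward on }i}\mu_i(a)\mu_i(b)(\mathbf 1_{\bar b}-\mathbf 1_{\bar a}),$$
where $\bar a$ is the class of $a$. Hence $\bar\partial\bar\nu=0$, and by Lemma 4 this sum vanishes. So if a forward pair ends in a class, some forward pair starts in that class.

It remains to show that if $(a,b)$ is forward and $a'$ is in the class of $a$, then $(a',b)$ is forward. We prove this for the classes present after $j$ merges, on all links at once, by induction on $j$. It suffices to treat $a=s_i$ and $a'=s'_i$, where $(s,s')$ is $\tau_j$ or its reverse and $i$ is the merged link.

By Lemma 2(a) there is a tie $(s,t)$ with $t_i=b$, and this tie is forward. There is also a tie $(s',t')$ with $t'_i=b$ and $t'_k\in\{s'_k,t_k\}$ for all $k$. The latter has a second essential link $k\ne i$, and there $t'_k=t_k$.

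The levels $s_k,s'_k$ are in the same class after $j-1$ merges. Thus $k$ is essential for $(s,t)$, and $(s_k,t_k)$ is forward. By induction $(s'_k,t_k)$ is forward. So the tie $(s',t')$ is forward, and it carries $(a',b)$ on $i$. □

Fix a link of $N$ that has a forward pair, and a link $o$ of $T$ over it. Cutting $o$ divides $T$ into a vertex side and an edge side, each with a loose end.

For a ground state $x$ and a level $a\in D$, let $P_x(a)$ be the minimum total reduced cost of a solution on the vertex side that gives the loose end level $a$ and differs from $x$ on finitely many links. Define $Q_x(a)$ in the same way on the edge side. These numbers are nonnegative multiples of a fixed rational number. They are bounded, since it suffices to change one vertex or the loose end alone. There are therefore only finitely many possible pairs of functions $(P_x,Q_x)$. Put
$$d(x,y)=\min_{a\in D}\bigl(P_x(a)+Q_y(a)\bigr).$$

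Clearly $d(x,x)=0$. If $P_x(a)=0$, then $a$ is in the class of $x_o$, since otherwise (2) would give an infinite path of changed links. The same holds for $Q_x$. Hence
$$d(x,y)>0\quad\text{whenever $x_o$ and $y_o$ are in different classes.}\tag{3}$$

LEMMA 8. *There are two moves $(x^0,x^1)$ and $(y^0,y^1)$, each with a forward pair on $o$, and a finite subtree $B$ of $T$ containing $o$, with the following properties.*

(a) *A ground state that has the same tuples on $B$ as one of these four has the same functions $P$ and $Q$.*

(b) *The function $J(\sigma,\sigma')=d(x^\sigma,y^{\sigma'})+d(y^{\sigma'},x^\sigma)$ satisfies*
$$J(0,0)+J(1,1)>J(0,1)+J(1,0).$$

PROOF. Let $n$ be the number of possible pairs $(P_x,Q_x)$. A *chain* is a sequence $z^0,\dots,z^n$ in which every two consecutive members form a move with a forward pair on $o$. Chains exist by Lemmas 7 and 2(b). Choose one that minimizes
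$$\sum_j\sum_a\bigl(P_{z^j}(a)+Q_{z^j}(a)\bigr).$$
Fix a solution attaining each term. Let $B$ be a finite subtree containing $o$ and all links changed in these solutions, with their ends. If a ground state $z$ agrees with $z^j$ on $B$, then the same changes apply to $z$. So $P_z\le P_{z^j}$ and $Q_z\le Q_{z^j}$.

Such a $z$ is the $j$th member of a chain that agrees with the chosen chain on $B$. Indeed, suppose that one member has been constructed, and define the next or the previous one as follows. On $B$, copy the chosen chain. Then proceed outward. At a node reached through a changed link, use a tie from Lemma 2(a) that produces the required level. Change nothing beyond an unchanged link. This gives a move. By minimality, none of the inequalities above is strict. Thus (a) holds for every $z^j$.

Two members of the chain have the same $P$ and $Q$. After renumbering, let them be $z^0$ and $z^k$, with $k\geq1$. Put $(x^0,x^1)=(z^0,z^1)$ and
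$$H(y)=d(x^0,y)+d(y,x^0)-d(x^1,y)-d(y,x^1).$$
By (3), $H(z^0)<0<H(z^1)$. Since $H(z^k)=H(z^0)$, there is a $j<k$ with $H(z^j)>H(z^{j+1})$. This is (b) for $(y^0,y^1)=(z^j,z^{j+1})$. □

LEMMA 9. *There is a finite connected lift $N_1$ of $N$ with ground states $\xi^0,\xi^1$, admissible at every node, such that:*

(a) *The links on which they differ form a connected graph $K$ with more links than nodes.*

(b) *$N_1$ contains a copy of $B$ carrying $(x^0,x^1)$ and a copy carrying $(y^0,y^1)$.*

PROOF. Take two copies of $B$ carrying the two moves. By (2), each has a path of essential links through $o$ between two essential free ports. Since the pair on $o$ is forward, this path can be oriented so that its darts lie in $\mathcal D$.

Take a walk in $\mathcal D$ from the dart leaving $F$ to the dart entering the first copy. Take another from the dart leaving the first copy to the dart entering the second. Represent each arc by a new node carrying its tie. This joins the three pieces into one pattern. Its differing links are connected, and it has at least three essential free ports.

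Apply Lemma 3, and keep the component of the lift that contains the pattern. Let $K$ be the component of the differing links that contains those of the pattern, and reset $\xi^1$ to $\xi^0$ outside $K$. By (2), from each of the three ports there is an infinite nonbacktracking walk in $K$. The universal cover of $K$ thus has at least three ends, so $K$ is neither a tree nor unicyclic. □

We use two published results. By Bourgain and Gamburd [2008, Theorem 1], if a finite subset of $SL_2(\mathbb Z)$ generates a free group of rank at least two, then its Cayley graphs on $SL_2(\mathbb F_p)$, for all large primes $p$, form an expander family. By Berman and Karpinski [1999], there is a $\delta\in(0,\frac13)$ such that estimating the maximum cut $\operatorname{mc}(G)$ of a graph $G$ of maximum degree 3 within $\delta|E(G)|$ is NP-hard.

LEMMA 10. *If GVC$(\mathcal G,\Omega)$ has a thick instance, then there is an $\epsilon>0$ such that, for every $g$, a $(1+\epsilon)$-approximation is NP-hard on instances of girth at least $g$. Moreover, some instance of girth at least $g$ has optimum at least $(1+\epsilon)LP$. The degrees in these instances are bounded independently of $g$.*

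PROOF. Some component of a thick instance is thick, so we may use the constructions above. Let $o'$ and $o''$ be the copies of $o$ in the two copies of $B$ in $N_1$.

*Isolating the two ground states.* At each node $u$ of $N_1$, the tuples $\xi^0_u,\xi^1_u$ span a face of the polytope. So there is a rational function $\pi_u(s)=\sum_i\pi_{u,i}(s_i)$ that is zero on these tuples and positive on the rest of $R_u$. Put $\psi'_u=\psi_u+\eta\pi_u$. For a constant $C$ and small $\eta>0$,
$$(1-C\eta)\psi_u\le\psi'_u\le\psi_u+C\eta,$$
and $\psi'_u$ vanishes only on $\xi^0_u$ and $\xi^1_u$.

View $T$ as the universal cover of $N_1$, first with $o$ over $o'$ and then with $o$ over $o''$. Define $P',Q'$ and $J'$ for the lifts of $\xi^0,\xi^1$ as before, using $\psi'$. Nodes untouched by a finite change have $\psi'_u=0$. The displayed inequalities and Lemma 8(a) therefore give $J'\to J$ as $\eta\to0$. Fix a small rational $\eta$. By Lemma 8(b) we can write
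$$J'(\sigma,\sigma')=J_0+\theta'\sigma+\theta''\sigma'-\gamma\,|\sigma-\sigma'|,\qquad\gamma>0.$$

We will choose a large integer $\rho$, then a small $\kappa>0$, and finally a prime $p$. Only $p$ depends on $g$. The constants in $O(\cdot)$ do not depend on $\rho,\kappa,p$ or the input graph.

*Clusters.* Extend a spanning tree of $K$ to one of $N_1$. Assign to the remaining links distinct free generators of a free subgroup of $SL_2(\mathbb Z)$. Reduction modulo $p$ defines a lift $N_p$ of $N_1$ with $n=|SL_2(\mathbb F_p)|$ sheets. Its girth tends to infinity with $p$, because a nontrivial word is nontrivial modulo every large prime. We take the girth larger than $g$ and $2\rho+2$.

The preimage $K_p$ of $K$ is a Cayley graph on at least two of the generators, with each node replaced by a fixed tree. Hence there is an $h>0$, independent of $p$, such that at least $h|S|$ links of $K_p$ leave any set $S$ of at most half of its nodes.

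*The reduction.* Let $G$ have maximum degree 3 and no isolated vertices, and orient its edges arbitrarily. For each vertex $X$ of $G$ take a copy of $N_p$, called cluster $X$. Let $m=\lfloor\kappa n\rfloor$. In each cluster mark $4m$ links over $o'$ and $4m$ links over $o''$, at mutual distances greater than $2\rho+2$. This can be done greedily if $\kappa$ is small in terms of $\rho$.

For each edge $XY$ of $G$ perform $m$ *switches*. A switch takes an unused marked link $(v,e)$ over $o'$ in $X$ and an unused marked link $(v',e')$ over $o''$ in $Y$, and replaces them by $(v,e')$ and $(v',e)$. Both links lie over the same link of $N$, so the result is a lift of $N$ and belongs to $\mathcal G$. Let $M=m|E(G)|$ be the number of switches.

At least $m$ marked links of each kind in a cluster are always unused. For large $p$ we can therefore choose the two links at distance greater than $g$ in the current graph. A cycle created by the switch contains either an old path between these two links or an old path between the ends of one of them that avoids it. So the girth remains at least $g$.

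Start with the prices inherited from $N$. Add each term $\eta\pi_{u,i}$ to the price of the vertex now on that link. Next, let $\theta_X=m(\theta'\operatorname{outdeg}X+\theta''\operatorname{indeg}X)$, and let $n_K\ge n$ be the number of vertices of the network that lie in $K_p$. For each such vertex $v$ in cluster $X$, add $-\theta_X/n_K$ to the price of level $\xi^1_v$. Denote the total contribution of these last terms by $\Phi$. For every solution, $|\Phi|=O(M)$.

Finally, subtract a constant at each vertex to restore $c_v(0)=0$. If $\eta$ and then $\kappa$ are small enough, all price vectors lie in $\Omega$. The cost of a solution is
$$C_0+\sum_u\psi'_u+\Phi,$$
where $C_0$ is a known constant. We claim that
$$OPT=C_0+J_0M-\gamma m\operatorname{mc}(G)\pm O\bigl((\kappa+1/\rho)M\bigr).\tag{4}$$

*The upper bound.* Given values $\sigma_X\in\{0,1\}$, use $\xi^{\sigma_X}$ on cluster $X$. Around each switch apply fixed finite changes that attain $J'(\sigma_X,\sigma_Y)$. For large $\rho$ they fit in disjoint trees of radius $\rho$. Then $\sum_u\psi'_u=m\sum_{XY}J'(\sigma_X,\sigma_Y)$. Only $O(M)$ vertices were changed, so $\Phi=-\sum_X\theta_X\sigma_X\pm O(\kappa M)$. The linear terms cancel, and a maximum cut gives the upper bound in (4).

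*The lower bound.* Consider an optimal solution. By the upper bound, $\sum_u\psi'_u=O(M)$, so only $O(M)$ nodes have $\psi'_u>0$. Every other node of a copy of $K_p$ carries exactly one of $\xi^0_u,\xi^1_u$. Let $\sigma_X$ be the more frequent value in cluster $X$, and let $S_X$ be the set of nodes with the other value.

A link of $K_p$ leaving $S_X$ was either switched or ends at a node with $\psi'_u>0$. By expansion, $\sum_X|S_X|=O(M)$. Call a node of cluster $X$ *deviant* if its tuple is not $\xi^{\sigma_X}_u$. Outside $K_p$ every deviant node has $\psi'_u>0$. So there are $O(M)$ deviant nodes in all, and again $\Phi=-\sum_X\theta_X\sigma_X\pm O(\kappa M)$.

Each switch is surrounded by four trees of depth $\rho$, rooted at $v,e,v',e'$, and all these trees are disjoint. For all but $O(M/\rho)$ switches, the four trees contain fewer than $\rho$ deviant nodes. Consider such a switch.

In each tree, the component of deviant nodes at the root, which may be empty, does not reach depth $\rho$. Keep the solution on this component, and continue it by the ground state of the cluster on the rest of the corresponding side of $T$. This is one of the solutions allowed in the definition of $P'$ or $Q'$. The levels agree across the two new links, so the four trees contribute at least $J'(\sigma_X,\sigma_Y)$ to $\sum_u\psi'_u$. Summing over these switches proves (4).

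*The gap.* Choose $\rho$ and $\kappa$ so that the error in (4) is at most $\gamma\delta M/4$. The instance has $O(M/\kappa)$ nodes and bounded costs, so $OPT=O(M/\kappa)$. Choose $\epsilon>0$, independently of $g$ and $G$, with $\epsilon\, OPT\le\gamma\delta M/2$. A $(1+\epsilon)$-approximation then determines $\operatorname{mc}(G)$ within $\delta|E(G)|$. For fixed $g$ the clusters have constant size, and the reduction takes polynomial time.

For the last assertion take $G=K_4$, where $\operatorname{mc}(G)=\frac23|E(G)|$. The bipartite double cover of $G$ gives a two-sheeted lift of our instance, to which (4) also applies. Averaging its optimal solution over the two sheets gives a feasible solution of the relaxation. Hence
$$OPT-LP\ge\gamma M/3-\gamma\delta M/2\ge\gamma\delta M/2\ge\epsilon\,LP.\qquad\square$$

Lemmas 1 and 10 give the classification.

THEOREM 11. *Let $\Gamma$ be a finite set of tables, let $\mathcal G$ be a class of networks over $\Gamma$ closed under finite lifts, and let $\Omega\subseteq(\beta_0,\infty)^{q-1}$ be open, where $\beta_0>0$. Exactly one of the following holds for GVC$(\mathcal G,\Omega)$.*

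(1) *Every generic instance is thin. On instances of girth $g$, a solution of cost at most $\bigl(1+\frac{2q\Delta}{\beta_0g}\bigr)LP$ can be found in polynomial time.*

(2) *Some generic instance is thick. There is an $\epsilon>0$ such that, for every $g$, on instances of bounded degree and girth at least $g$, the integrality gap is at least $1+\epsilon$ and a $(1+\epsilon)$-approximation is NP-hard.*

## 5. *Exact Algorithms*

5.1. GRAPHS WITH ANY NUMBER OF LEVELS. A table $f$ of arity two is *submodular* if $f(a,b)+f(a',b')\le f(a,b')+f(a',b)$ whenever $a<a'$ and $b<b'$. It is *supermodular* if the reverse inequality always holds. In the first case upgrading one end raises the benefit of upgrading the other, and in the second it lowers it. Every $2\times2$ table is of one of these kinds.

THEOREM 12. *Suppose that every table of $\Gamma$ has arity two and is submodular or supermodular. In case (1) of Theorem 11, GVC$(\mathcal G,\Omega)$ can be solved exactly in polynomial time, whatever the girth. Thus the problem is either polynomial or APX-hard.*

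PROOF. We use the doubling argument of Nemhauser and Trotter [1975]; see Hochbaum et al. [1993] and Kohli et al. [2008] for versions with several levels. Assume first that the instance is generic.

Take two copies $v^+,v^-$ of each vertex. Lift a submodular edge $uv$ to $u^+v^+,u^-v^-$, and any other edge to $u^+v^-,u^-v^+$. After the order of the levels is reversed on the minus copies, all tables of the lift are submodular.

For a submodular table, the monotone coupling is a cheapest coupling of given marginals. Rounding all vertex distributions with one common uniform quantile therefore shows that the lift has optimum at most $2LP$. Conversely, a solution of the lift projects to a feasible solution of the relaxation of half its cost. So every optimal solution $(x^+,x^-)$ of the lift projects to an optimal one.

The solution $(x^-,x^+)$ is also optimal. By submodularity, so are the meet $(l,h)$ and the join $(h,l)$ of the two, where $l=\min(x^+,x^-)$ and $h=\max(x^+,x^-)$. By genericity, $\mu_v$ is uniform on $\{l_v,h_v\}$.

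Taking a join or a meet with a minimizer does not increase a submodular function. Given a solution $x$, take the join of $(x,x)$ with $(l,h)$ and then the meet with $(h,l)$. The result is $(x',x')$, where $x'_v$ is the point of $[l_v,h_v]$ nearest to $x_v$. Hence some optimal solution lies in these intervals.

Suppose that the table of an edge $e=uv$, restricted to these intervals, is not the sum of a function of $x_u$ and a function of $x_v$. Its second differences all have the same sign, so the inequality on the four corners is strict. Then $R_e$ consists of two opposite corners, and $e$ joins $u$ to $v$ in the support graph. Such edges therefore form a graph with at most one cycle per component. Absorb the other edges into the vertex costs, and solve by dynamic programming.

For an arbitrary instance, take the intervals from the lexicographic optimum of Lemma 1. For a small enough perturbation, an optimal solution of the perturbed instance is optimal for the original one. So the same algorithm applies. □

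5.2. HYPERGRAPHS WITH DIMINISHING RETURNS. Let $q=2$. Let $\Gamma$ consist of one table of arity $r\ge2$, which costs $d_j$ when exactly $j$ vertices of the edge are upgraded. Assume that the savings $b_j=d_j-d_{j+1}$ satisfy $b_0\ge\dots\ge b_{r-1}\ge0$. Let $\mathcal G$ be the class of all networks over $\Gamma$.

THEOREM 13. *If the open set $\Omega$ meets an interval $(kb_{r-1},kb_0)$ with an integer $k\ge3$, then case (2) of Theorem 11 holds. Otherwise GVC$(\mathcal G,\Omega)$ can be solved exactly in polynomial time.*

PROOF. In the first case choose a rational $\beta\in\Omega$ and an index $j$ with $b_{j+1}<\beta/k<b_j$. Take a set $U$ of $j+1$ vertices, and $k+1$ edges that consist of $U$ and new vertices of degree one. Take also a complete graph on $k+1$ new vertices. Extend each of its pairs to an edge by $j$ vertices of $U$ and $r-j-2$ new vertices of degree one. Give every vertex price $\beta$.

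Move a charge of $\beta/k$ from each upgraded vertex to each of its edges. An edge is now cheapest exactly when $j+1$ of its vertices are upgraded. The remaining price is negative on $U$, positive on the vertices of degree one, and zero on the complete graph.

The relaxation attains all these minima at once. Doing so forces probability 1 on $U$, probability 0 on the vertices of degree one, and $\mu_u(1)+\mu_v(1)=1$ on every pair of the complete graph. The only solution of these equations is $\frac12$ everywhere. The instance is thus generic. Its support graph is a subdivision of $K_{k+1}$, so it is thick.

In the second case, a vertex of degree $k\ge3$ has price at most $kb_{r-1}$ and may be upgraded, or price at least $kb_0$ and may be left alone. Fix these vertices. Regard the edges as nodes, and each remaining vertex as an ordinary edge, possibly pendant, whose weight is its price.

A node of degree $k$ now has a cost that is convex in the number of chosen edges at it. Add $k$ pendant edges whose weights are the successive changes in this cost as that number falls from $k$ to 0. These weights are nondecreasing. Require exactly $k$ chosen edges at the node. This is a minimum weight degree-constrained subgraph problem, which reduces to weighted matching [Lawler 1976]. □

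For $r=2$ and costs $1,\alpha,0$ with $\alpha<\frac12$, the intervals are $(k\alpha,k(1-\alpha))$. Their union is the hard region found by Hassin and Levin [2006].

## 6. *Concluding Remarks*

By Theorem 11, for every finite set of tables and every positive price vector, either the relaxation is asymptotically exact at large girth throughout some neighborhood of that vector, or the problem is APX-hard in every neighborhood of it.

The result has three limitations. The hardness proof varies the prices slightly from vertex to vertex, so it does not cover exactly equal prices, as the two-level theorem of Hassin and Levin does. Outside the cases of Section 5, we do not determine the complexity of the problems in case (1) on instances with many short cycles, or the complexity of solving them exactly. Finally, a thick instance is a finite certificate of hardness, but we have no bound on its size, and we do not know whether the criterion is decidable.
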